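# MAP Estimation of Semi-Metric MRFs: Competing with the Best Tree in Hindsight

Claude

*Autonomous unpublished manuscript*

## Abstract

We study *maximum a posteriori* (MAP) estimation in pairwise random fields whose pairwise potentials come from a distance on $H$ labels. The hierarchical graph cuts of Kumar and Koller replace this distance by trees, and use hard EM to search for a tree that suits the labeling. We ask whether an algorithm can be as accurate as the best pair of tree and labeling. For metrics we show that it can, up to a constant factor, using a deterministic move making method that needs only $st$-MINCUT and never selects a tree. This gives an $O(1+\log H^*)$ approximation for metric labeling, where $H^*$ is the number of labels that *occur* in the MAP labeling. The logarithm can even be replaced by an entropy. Previous bounds were logarithmic in the number of available labels or in the number of variables. In contrast, we prove that the best pair itself is NP-hard to approximate within a factor of $\Omega(\log H)$.

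## 1 Introduction

Many applications of Markov random fields (MRFs) offer each variable far more labels than the solution will use. A registration problem may allow thousands of displacements, although the scene contains only a few moving objects. Nobody knows beforehand which displacements these are. The guarantees for MAP estimation do not reflect this. For general metric potentials on $N$ variables and $H$ labels, the best known approximation bound is $O(\log\min\{H,N\})$, however simple the MAP labeling is.

We approach this issue through the method of Kumar and Koller [18]. It approximates the distance by a mixture of $r$-hierarchically well-separated trees ($r$-HSTs) and solves each tree problem by graph cuts. It then refines the result by *hard EM*, which alternately fits a tree to the labeling and a labeling to the tree. Hard EM is thus coordinate descent on a joint objective over labelings and trees. The joint optimum is attractive because its tree only has to be accurate on the label pairs that its labeling places side by side. This raises a question that does not appear to have been studied: *can we efficiently find a labeling that is as good as the best tree and labeling together?*

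We show that we can, up to a constant factor. Our algorithm fuses labelings along a single directed acyclic graph of overlapping label clusters, and trees appear only in its analysis. We can therefore choose the tree after seeing the MAP labeling, which gives an approximation bound logarithmic in the number of labels that this labeling uses. We also show that avoiding the choice of a tree is essential: unless P = NP, the joint objective cannot be approximated within $o(\log H)$.

## 2 Related Work

Guarantees for metric labeling come from two sources: linear programming (LP) and move making. Rounding an LP relaxation gives a bound of $O(\log H)$ [5, 10, 15] and a bound of $O(\log N)$ [1]. The relaxation has an integrality gap of $\Omega(\log H)$ [13], which becomes a hardness result under the Unique Games Conjecture [21]. See [6] for a recent summary. One can exploit a small $H^*$ by trying every subset of $H^*$ labels, but this takes time $H^{\Omega(H^*)}$.

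Move making methods include $\alpha$-expansion [4], fusion moves [20], and their hierarchical versions [7, 18, 19]. The last of these fix a tree before they solve the subproblems. For semi-metrics with parameter $\gamma$ (see § 3), the bound in [18] is $O((\gamma\log H)^2)$. That paper also notes that move making matches the known LP guarantees provided $H<N$. Our results remove this condition.

We borrow several ideas. The bottom-up fusion of labelings is from [18], and our inequality for a single node is the local optimality argument of [4]. Gupta and Tardos [12] analyzed a deterministic local search for truncated linear metrics using a random partition that the algorithm never sees. Our graph of clusters is a navigating net [16], and unfolding it into a tree gives a multi-embedding in the sense of [3]. Krauthgamer and Roughgarden [17] used uniform labeling to choose among overlapping clusters when decomposing a given metric. The entropy bound relies on the prioritized embeddings of [8].

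## 3 Preliminaries

An MRF has variables $\mathcal V$ with $|\mathcal V|=N$, undirected edges $\mathcal E$ with weights $w_{ab}\ge0$, and labels $\mathcal L$ with $|\mathcal L|=H\ge2$. The energy of a labeling $f:\mathcal V\to\mathcal L$ is $Q(f)=\Theta(f)+W(f)$, where

$$\Theta(f)=\sum_{a\in\mathcal V}\theta_a(f(a)),\qquad W(f)=\sum_{ab\in\mathcal E}w_{ab}\,d(f(a),f(b)).$$

The unary potentials are arbitrary non-negative numbers, and all input numbers are rational. The distance $d$ is a semi-metric: it is symmetric, and it vanishes exactly on equal labels. As in [18], we take $\gamma\ge1$ such that

$$d(i,j)\le d(j,k)+\gamma\, d(i,k)\quad\text{for all }i,j,k. \tag{1}$$

Metrics are the case $\gamma=1$. A MAP labeling minimizes $Q$, and $H^*$ is the smallest number of distinct labels in a MAP labeling. For $S\subseteq\mathcal V$, we write $w(\partial S)$ for the total weight of the edges with exactly one end in $S$. Logarithms are to base 2.

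Fix $r\ge2$. An $r$-HST is a rooted tree $t$ with the labels at its leaves. All edges from a node $p$ to its children have a common length $e^p$, and lengths shrink by a factor of at least $r$ at each step down. The tree *dominates* $d$ if its path metric satisfies $d^t\ge d$. Let $Q^t$ be the energy with $d^t$ in place of $d$. The objective of hard EM is

$$J=\min_{f}\ \min_{t\text{ dominating }d}\ Q^t(f). \tag{2}$$

## 4 The Hierarchical Labeling Problem

In this section $d$ is a metric. We first relax (2) by moving the tree from the labels to the variables. We then describe an algorithm for the relaxed problem.

### 4.1 Hierarchies on the Variables

A *hierarchy* is a symmetric function $u:\mathcal V\times\mathcal V\to\mathbb R_{\ge0}$ with $u(a,a)=0$ and $u(a,c)\le\max\{u(a,b),u(b,c)\}$. In other words, it is an ultrametric in which zero distances are allowed. It *dominates* a labeling $f$ if $u(a,b)\ge d(f(a),f(b))$ for all $a,b$. Its cost is

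$$U(u)=\sum_{ab\in\mathcal E}w_{ab}\,u(a,b).$$

The *hierarchical labeling problem* is to minimize $\Theta(f)+U(u)$ over pairs in which $u$ dominates $f$. The value of any such pair is at least $Q(f)$.

Every $r$-HST gives hierarchies. For distinct labels $i,j$ with lowest common ancestor $p$, put $u^t(i,j)=4e^p$. Then $u^t$ is an ultrametric. Since $2e^p\le d^t(i,j)\le4e^p$, we have

$$d^t\le u^t\le 2d^t. \tag{3}$$

If $t$ dominates $d$, the hierarchy $u^t(f(a),f(b))$ dominates $f$. General hierarchies are more flexible, because different parts of the field may group the same labels in different ways.

### 4.2 The Net Graph

Rescale $d$ and $w$ so that distinct labels are at distance greater than 1. Let $\tau$ be the least integer such that $3^\tau$ is at least the diameter, and let $\mathcal N_\tau$ consist of any one label. For $s=\tau-1,\dots,0$, extend $\mathcal N_{s+1}$ to a maximal set $\mathcal N_s\subseteq\mathcal L$ whose pairwise distances exceed $3^s$. Every label is then within $3^s$ of $\mathcal N_s$, and $\mathcal N_0=\mathcal L$.

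The *net graph* has a node $(x,s)$ for each $x\in\mathcal N_s$, and an arc

$$(x,s)\to(y,s-1)\quad\text{whenever}\quad d(x,y)\le7\cdot3^{s-1}.$$

The node at level $\tau$ is the root, and the nodes at level 0 are the labels. A node may have many parents. Let $\mathcal L^p$ be the set of labels reachable from a node $p$, and let $\Delta_p$ be its diameter. For $p$ at level $s$,

$$\Delta_p\le 2\cdot7\,(1+3+\dots+3^{s-1})<7\cdot3^s. \tag{4}$$

### 4.3 The Move Making Algorithm

We visit the nodes from the bottom up. Each node $p$ stores a labeling $f_p$ with values in $\mathcal L^p$, and a hierarchy $u_p$ that dominates it. The node charges each variable the *cost share*

$$c^p_a=\theta_a(f_p(a))+\tfrac12\sum_{b:\,ab\in\mathcal E}w_{ab}\,u_p(a,b).$$

We write $c^p(S)=\sum_{a\in S}c^p_a$, so that $c^p(\mathcal V)=\Theta(f_p)+U(u_p)$. The node of a label $i$ stores the constant labeling $i$ and the zero hierarchy.

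At any other node $p$, each variable $a$ chooses a child $\sigma(a)$. We score the choices by the Potts energy

$$P_p(\sigma)=\sum_{a}c^{\sigma(a)}_a+\Delta_p\sum_{ab\in\mathcal E}w_{ab}\,[\sigma(a)\ne\sigma(b)].$$

Starting from a constant $\sigma$, we apply expansion moves until none lowers $P_p$ by more than a tolerance $\delta\ge0$. An expansion move reassigns a set of variables to one child, and the best move for a given child is found by one $st$-MINCUT [4]. We then set

$$f_p(a)=f_{\sigma(a)}(a),\qquad u_p(a,b)=\begin{cases}u_q(a,b)&\text{if }\sigma(a)=\sigma(b)=q,\\ \Delta_p&\text{otherwise.}\end{cases}$$

The output is the pair stored at the root. An outer loop, given in Appendix A.2, sets $\delta$ and keeps the running time polynomial.

The useful property of this procedure is that a node competes with each of its children on *every* set of variables. All proofs are in the appendix.

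**Lemma 4.1:** For every arc $p\to q$ and every $S\subseteq\mathcal V$,

$$c^p(S)\le c^q(S)+\Delta_p\,w(\partial S)+\delta.$$

Any hierarchy can be traced through the net graph, with each variable following its own path from the root to a label. Summing the lemma along these paths gives the main result.

**Theorem 4.2:** Let $d$ be a metric and $0<\epsilon\le1$. In deterministic time polynomial in the input size and $1/\epsilon$, the algorithm returns a labeling $f$ and a dominating hierarchy $u$ such that

$$Q(f)\le\Theta(f)+U(u)\le(1+\epsilon)\big(\Theta(g)+63\,U(v)\big)$$

for every labeling $g$ and every hierarchy $v$ that dominates $g$.

Together with (3), this answers our question.

**Corollary 4.3:** The output satisfies $Q(f)\le126(1+\epsilon)\,J$.

A node with one child only copies that child. A sweep of expansion moves through the other nodes takes one $st$-MINCUT per outgoing arc.

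**Observation 4.4:** The nodes with at least two children have $O(H^2)$ outgoing arcs in total. If $d$ has doubling dimension $\kappa$, they have at most $2^{O(\kappa)}H$.

For comparison, the mixture in [18] has $O(H\log H)$ trees with $\Theta(H)$ arcs each. For labels in a Euclidean space of fixed dimension, the net graph has the same order of size as a single tree.

## 5 The Semi-Metric Labeling Problem

We now return to the original energy and allow any $\gamma$. We first turn Theorem 4.2 into an approximation bound, and then consider the problem of producing the tree.

### 5.1 Bounds that Adapt to the Labeling

Let $\rho$ be the shortest path metric of $d$. Condition (1) implies $\rho\le d\le\gamma\rho$, a standard property of such distances (see [14]). We run the algorithm of § 4 on the metric $\gamma\rho$.

To state the guarantee, consider a labeling $g$ with $W(g)>0$. Split the pairwise energy of each edge equally between the labels at its two ends, and let $\pi_g(i)$ be the fraction of $W(g)$ received by label $i$. Define

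$$\mathrm{Ent}(g)=\sum_{i:\,\pi_g(i)>0}\pi_g(i)\log\frac1{\pi_g(i)},$$

and put $\mathrm{Ent}(g)=0$ if $W(g)=0$. This entropy is at most the logarithm of the number of labels that $g$ uses.

**Theorem 5.1:** There is an absolute constant $C$ such that the output $f$ satisfies, simultaneously for all labelings $g$,

$$Q(f)\le(1+\epsilon)\Big(\Theta(g)+C\gamma\,\big(1+\mathrm{Ent}(g)\big)\,W(g)\Big).$$

In particular, we obtain approximation bounds of $O(1+\log H^*)$ for metric labeling and $O(\gamma(1+\log H^*))$ for semi-metric labeling.

Since $H^*\le\min\{H,N\}$, the theorem contains the approximation bounds of [1, 15, 18]. It can also be much stronger than the bound in terms of $H^*$. For example, suppose that the $k$-th largest value of $\pi_g$ for a MAP labeling $g$ is $O(1/k^2)$. The bound for metrics is then a constant, however many labels $g$ uses. Under the Unique Games Conjecture the order $\log H^*$ cannot be improved, because $H^*\le H$ and the problem is hard to approximate within $\Omega(\log H)$ [13, 21].

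### 5.2 Finding the Tree

Corollary 4.3 gives a labeling whose true energy is $O(J)$. It does not give an $r$-HST under which that labeling is cheap. The method of [18] gives a pair with $Q^t(f)=O(\log H)\cdot J$ for metrics, simply because $J\ge\min Q$. No efficient replacement for hard EM can improve on this order.

**Theorem 5.2:** There is a constant $c>0$ such that approximating $J$ within a factor of $c\log H$ is NP-hard. This holds even when $d$ is a metric and $\mathcal E$ is a matching.

MAP estimation is trivial on a matching, so the difficulty lies entirely in choosing the tree. Theorems 4.2 and 5.2 thus separate two similar problems. With a hierarchy on the variables, the joint problem has a constant factor approximation. With a tree on the labels, its approximation threshold is $\Theta(\log H)$.

## 6 Comparisons

We report no experiments. Instead, we show that the two standard routes to a guarantee do not yield Theorem 5.1.

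**Mixtures of Trees.** One might hope that a large mixture always contains a suitable tree. This fails for every mixture of polynomial size that is learnt from the distance alone.

**Proposition 6.1:** For every $T\ge1$ and all large $\nu$, there is a metric on $H=\Theta(\nu)$ labels with the following property. For any $T$ dominating $r$-HSTs, there is an MRF with $H^*=O(1+\log T)$ in which all $T$ tree energies have the same unique minimizer. This minimizer has energy $\Omega(\log H)\cdot\min Q$, whereas the algorithm of § 4 returns energy $O(\min Q)$.

Fusing the $T$ minimizers cannot help, since they coincide. The proposition concerns the minimization of tree energies. It makes no claim about the variant in [18] that uses the true distance inside the subproblems.

**The LP Relaxation.** Rounding arguments compare a labeling with the LP value. Such a comparison cannot give a bound in terms of $H^*$.

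**Observation 6.2:** There are metric labeling instances with $H^*=1$ on which the relaxation of [5] has integrality gap $\Omega(\log H)$.

## 7 Discussion

Hierarchical graph cuts do not need a learnt mixture of trees. One run on a graph of overlapping clusters competes with all trees, including the one that best suits the unknown MAP labeling. The approximation bound then depends on the complexity of the solution rather than on the size of the label set.

Several questions remain. We have not optimized the constant 63, and our polynomial bound on the number of expansion moves is crude. It would be useful to know whether a nearly linear number of arcs suffices for Theorem 5.1 on general metrics. Finally, linear distances can be handled exactly when the line is known [5]. We do not know whether a constant factor is possible when the MAP labeling lies on an unknown geodesic of the label space.

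## Appendix A: Proofs

### A.1 Proof of Lemma 4.1

We first check by induction that $u_p$ is a hierarchy, is bounded by $\Delta_p$, and dominates $f_p$. For each child $q$ we have $\mathcal L^q\subseteq\mathcal L^p$, so $u_q\le\Delta_q\le\Delta_p$. Consider three variables $a,b,c$. If they all choose the same child, the ultrametric inequality is inherited from that child. Otherwise one of $u_p(a,b)$ and $u_p(b,c)$ equals $\Delta_p$, and the inequality holds trivially. Domination is inherited for pairs that choose the same child. For other pairs it holds because $f_p$ takes values in $\mathcal L^p$.

The definition of $u_p$ gives

$$c^p_a\le c_a^{\sigma(a)}+\tfrac12\Delta_p\sum_{b:\,ab\in\mathcal E}w_{ab}[\sigma(a)\ne\sigma(b)]. \tag{5}$$

Let $X$ be the total weight of the edges that are cut by $\sigma$ and have at least one end in $S$. Summing (5) over $S$ gives

$$c^p(S)\le\sum_{a\in S}c_a^{\sigma(a)}+\Delta_pX.$$

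Let $\sigma'$ equal $q$ on $S$ and $\sigma$ elsewhere. This is an expansion move, so $P_p(\sigma)\le P_p(\sigma')+\delta$. Cancel the terms that involve no variable of $S$. Since $\sigma'$ cuts no edge inside $S$, we obtain

$$\sum_{a\in S}c_a^{\sigma(a)}+\Delta_pX\le c^q(S)+\Delta_p\,w(\partial S)+\delta.\qquad\blacksquare$$

### A.2 Proof of Theorem 4.2

Let $A$ be the number of arcs in the net graph. We first show that one run with tolerance $\delta$ returns a pair with

$$\Theta(f)+U(u)\le\Theta(g)+63\,U(v)+A\delta. \tag{6}$$

**Routes.** For each level $s$, the relation $v(a,b)\le3^s$ is an equivalence relation on $\mathcal V$. The classes at level $s-1$ refine those at level $s$. For each class $K$ at level $s$, choose a member $a_K$ and a point $x_K\in\mathcal N_s$ within $3^s$ of $g(a_K)$.

Suppose that $K'\subseteq K$ are classes at levels $s-1$ and $s$. Since $v$ dominates $g$, we have $d(g(a_K),g(a_{K'}))\le3^s$. Hence

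$$d(x_K,x_{K'})\le3^s+3^s+3^{s-1}=7\cdot3^{s-1},$$

and $(x_K,s)\to(x_{K'},s-1)$ is an arc. The classes containing a variable $a$ therefore define a path from the root to level 0, which we call the *route* of $a$. Distinct labels are at distance greater than 1. So $g$ is constant on each class $K$ at level 0, and $x_K$ is its value there. Thus the route of $a$ ends at the label $g(a)$.

**Summation.** For an arc $e=(p\to q)$, let $S_e$ be the set of variables whose routes use $e$. Apply Lemma 4.1 to $S_e$ and sum over all arcs. The cost shares telescope along each route, from $c_a^{\rm root}$ down to $\theta_a(g(a))$. This gives

$$c^{\rm root}(\mathcal V)-\Theta(g)\le\sum_{e=(p\to q)}\Delta_p\,w(\partial S_e)+A\delta=\sum_{ab\in\mathcal E}w_{ab}D_{ab}+A\delta,$$

where $D_{ab}$ is the sum of $\Delta_p$ over the arcs $p\to q$ that lie on exactly one of the routes of $a$ and $b$.

If $v(a,b)\le1$, the two routes coincide and $D_{ab}=0$. Otherwise choose $k\ge1$ with $3^{k-1}<v(a,b)\le3^k$. The two routes use the same arc out of every level above $k$. At each level $s\le k$, at most two arcs contribute. By (4),

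$$D_{ab}\le2\sum_{s=1}^k7\cdot3^s<21\cdot3^k<63\,v(a,b).$$

This proves (6).

**Running time.** The net graph has polynomial size. Let $\Gamma$ be the infimum of $\Theta(g)+63U(v)$ over pairs in which $v$ dominates $g$. We maintain a current pair, initially a constant labeling with the zero hierarchy, and write $\Lambda$ for its value $\Theta+U$. If $\Lambda=0$ we stop. Otherwise we perform the following round.

Replace each unary potential by its minimum with $\Lambda$, and run the algorithm with $\delta=\epsilon\Lambda/(4A)$. Let $\Lambda'$ be the value of the result under the truncated potentials. By (6), $\Lambda'\le\Gamma+\epsilon\Lambda/4$. If $\Lambda'<\Lambda$, the result uses no truncated potential, so $\Lambda'$ is its true value and we make it the current pair. We start another round if $\Lambda'\le\Lambda/2$, and stop otherwise.

When we stop in this way, the current value $\Lambda''=\min\{\Lambda,\Lambda'\}$ exceeds $\Lambda/2$. Hence $\Lambda''\le\Gamma+\epsilon\Lambda''/2$, which gives $\Lambda''\le(1+\epsilon)\Gamma$.

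Every value is a sum of unary potentials and of products of a weight and a distance. So the value can be halved only polynomially many times before it reaches zero.

Within a round, $c^p(\mathcal V)\le N\Lambda$ at every node. This is clear at level 0. At other nodes, (5) gives $c^p(\mathcal V)\le P_p(\sigma)$, and $P_p$ starts at $c^q(\mathcal V)$ for some child $q$ and only decreases. Since $P_p\ge0$, each node accepts at most $N\Lambda/\delta=4NA/\epsilon$ moves. Finding a move, or showing that none exists, takes at most one $st$-MINCUT per child. $\blacksquare$

For Corollary 4.3, let $(g,t)$ be any pair in (2) and take $v(a,b)=u^t(g(a),g(b))$. By (3), $\Theta(g)+63U(v)\le126\,Q^t(g)$.

### A.3 Proof of Observation 4.4

Every node $(x,s)$ with $s\ge1$ has the child $(x,s-1)$. It therefore suffices to count, up to a factor of two, the arcs $(x,s)\to(y,s-1)$ with $x\ne y$.

Put $\mathcal N_{\tau+1}=\mathcal N_\tau$. For such an arc $d(x,y)<3^{s+1}$, so one of the two labels, say $z$, lies in $\mathcal N_{s-1}\setminus\mathcal N_{s+1}$. Charge the arc to $z$. Each $z$ is charged for at most two values of $s$. For each of these, the other label is a point of $\mathcal N_{s-1}$ within $7\cdot3^{s-1}$ of $z$, and the arc has two possible directions. There are at most $H$ such points. As they are more than $3^{s-1}$ apart, there are also at most $2^{O(\kappa)}$. $\blacksquare$

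### A.4 Proof of Theorem 5.1

For any sequence of labels $i_0,\dots,i_n$, condition (1) gives $d(i_0,i_{s+1})\le d(i_0,i_s)+\gamma d(i_s,i_{s+1})$. Summing along a shortest path gives $d\le\gamma\rho$. Hence the metric $d'=\gamma\rho$ satisfies $d\le d'\le\gamma d$.

We use the following result [8, Theorem 4]. There is a constant $C_0$ such that every metric $d'$ on an ordered set $x_1,\dots,x_n$ admits a random ultrametric $u'\ge d'$ with

$$\mathbb E\,u'(x_k,x_l)\le C_0\log(1+k)\,d'(x_k,x_l)\quad\text{for all }k<l.$$

Fix $g$. If $W(g)=0$, take any ultrametric $u'\ge d'$ and the hierarchy $v(a,b)=u'(g(a),g(b))$, which has $U(v)=0$.

Otherwise, order the labels used by $g$ by non-increasing $\pi_g$, apply the result to them, and define $v$ in the same way. A label $i$ of rank $k$ has $\pi_g(i)\le1/k$. Consider an edge with positive pairwise energy and labels $i,j$. Both $\pi_g(i)$ and $\pi_g(j)$ are positive, and

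$$\mathbb E\,u'(i,j)\le C_0\gamma\,d(i,j)\cdot\tfrac12\Big(\log\frac2{\pi_g(i)}+\log\frac2{\pi_g(j)}\Big).$$

All other edges contribute nothing to $U(v)$. Multiplying by the weights and summing,

$$\mathbb E\,U(v)\le C_0\gamma\,W(g)\sum_i\pi_g(i)\log\frac2{\pi_g(i)}=C_0\gamma\,W(g)\big(1+\mathrm{Ent}(g)\big).$$

Some outcome $v$ meets this bound, and it dominates $g$ with respect to $d'$. Apply Theorem 4.2 for $d'$, and note that replacing $d'$ by $d$ can only lower the energy of the output. This proves the theorem with $C=63C_0$. $\blacksquare$

### A.5 A Metric of Large Girth

Theorem 5.2 and Proposition 6.1 use the same metric. The greedy construction is classical (see [9]), as is the use of girth against tree embeddings [2].

Fix an integer $D\ge2$. For large $\nu$, put $\ell=\lfloor\frac12\log_D\nu\rfloor$. Start with $\nu$ isolated vertices. As long as two vertices of degree less than $D$ are at distance greater than $\ell$, join them. The resulting graph $G$ has maximum degree at most $D$ and girth at least $\ell+2$.

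A ball of radius $\ell$ in $G$ contains at most $2D^\ell\le2\sqrt\nu$ vertices. All vertices of degree less than $D$ lie in one such ball, so $G$ has at least $D\nu/4$ edges.

Subdivide each edge of $G$ once. The labels are the vertices and the midpoints, and $d$ is the path distance in the subdivided graph, truncated at $\ell$. Thus $H=\Theta(\nu)$ and $\ell=\Theta(\log H)$.

Say that a dominating $r$-HST $t$ *keeps* an edge $xy$ of $G$ if $u^t(x,y)<\ell$.

**Lemma A.1:** A dominating $r$-HST keeps fewer than $\nu$ edges.

*Proof.* Suppose the kept edges contain a cycle, and take $\lceil\ell/2\rceil$ consecutive edges of it. After subdivision they form a path of length $\ell$ or $\ell+1$. This is a shortest path, because the subdivided graph has girth at least $2\ell+4$. Its ends therefore satisfy $u^t\ge d=\ell$. But the ultrametric inequality along the kept edges gives $u^t<\ell$, a contradiction. So the kept edges form a forest. $\blacksquare$

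### A.6 Proof of Theorem 5.2

We reduce from the following problem [11]. A formula has $n$ Boolean variables and $m=5n/3$ clauses. Each clause contains three distinct variables, and each variable occurs in five clauses. For some constant $\eta>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least $\eta m$ clauses. We may assume that $n$ is large.

**Construction.** Use the metric of A.5 with $D=\lceil50/\eta\rceil$ and $\nu=\lceil8n/D\rceil$. The graph $G$ has at least $2n$ edges.

Assign distinct edges of $G$ to the Boolean variables, so that variables sharing a clause receive edges at distance greater than $\ell$ in $G$. This can be done greedily. At each step fewer than $n$ edges are taken. The at most ten variables sharing a clause with the current one exclude at most $40D\sqrt\nu<n$ further edges.

On the edge of a variable $x$, let one end represent the literal $x$ and the other the literal $\neg x$. Call the midpoint $\mu_x$.

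For each clause, create two MRF variables joined by an edge of weight 1. The first has unary potential 0 on the midpoints of the three variables of the clause. The second has unary potential 0 on the ends representing its three literals. All other unary potentials equal $\ell$.

**Satisfiable formulas.** Fix a satisfying assignment. Form one cluster for each vertex of $G$, and put each $\mu_x$ in the cluster of the end that represents the true literal of $x$. The remaining midpoints form singleton clusters. Every cluster has diameter at most 2.

Join a root to the clusters by edges of length $r\ell$, and join each cluster to its labels by edges of length 1. This is a dominating $r$-HST. Each clause can select a true literal and the corresponding midpoint at cost 2. Hence $J\le2m$.

**Formulas far from satisfiable.** Fix any dominating $r$-HST $t$. Call a literal of $x$ *close* if its end is at $u^t$-distance less than $\ell$ from $\mu_x$. If both literals of $x$ are close, then $t$ keeps the edge of $x$. By Lemma A.1 there are fewer than $\nu$ such variables. They occur in at most

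$$5\nu\le24m/D+5\le\eta m/2$$

clauses.

Choose an assignment that makes every close literal of the remaining variables true. It violates at least $\eta m$ clauses, and at least $\eta m/2$ of these contain no variable with two close literals. None of the literals in such a clause is close. Under any labeling, the two MRF variables of this clause fall into one of three cases:

- One of them pays the unary potential $\ell$.
- Their labels lie on the edges of different Boolean variables of the clause, so $d^t\ge d=\ell$.
- Their labels are $\mu_x$ and a literal of $x$ that is not close, so $d^t\ge\ell/2$ by (3).

Hence $J\ge\eta m\ell/4$. The ratio between the bounds in the two cases is $\eta\ell/8=\Omega(\log H)$. $\blacksquare$

### A.7 Proof of Proposition 6.1

Use the metric of A.5 with $D=64$, and put $k=\lceil\log T\rceil+1$. Add a label $z$ at distance $M=k\ell^2$ from all the others. Fix $T$ dominating $r$-HSTs.

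By Lemma A.1, each tree keeps less than a $1/16$ fraction of the edges of $G$. Draw $k$ edges independently and uniformly. A given tree keeps at least $k/2$ of the draws with probability at most $2^k16^{-k/2}=2^{-k}$. Since $T2^{-k}<1$, there is a sequence of $k$ edges of which every tree keeps fewer than $k/2$.

The MRF is a path on the variables $1,\dots,2k$. The edges $(2s-1,2s)$ have weight 1, and the others have weight $1/\ell$. Let $g$ map the variables $2s-1$ and $2s$ to the two ends of the $s$-th edge of the sequence. The unary potential of a variable $a$ is 0 for the label $g(a)$, $\ell/10$ for $z$, and $M$ for every other label.

The constant labeling $z$ has energy $k\ell/5$, both under $d$ and under each tree. The labeling $g$ has true energy between $2k$ and $3k$. By (3), its energy under each tree is at least $(k/2)(\ell/2)=k\ell/4$. Any other labeling either pays a unary potential $M$ or places $z$ next to another label, so it costs at least $M/\ell=k\ell$.

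Thus the constant labeling $z$ is the unique minimizer of every tree energy. For large $\nu$, the labeling $g$ is the MAP labeling, so $H^*\le2k$ and the ratio of the two true energies is at least $\ell/15$.

Finally, let $v$ equal 2 on the pairs $(2s-1,2s)$ and $\ell$ on all other pairs of distinct variables. This hierarchy dominates $g$ and has $U(v)\le3k$. By Theorem 4.2, our algorithm returns energy $O(k)=O(\min Q)$. $\blacksquare$

### A.8 Proof of Observation 6.2

Take an instance with integrality gap $\Omega(\log H)$ [13]. By passing to a component with the largest gap, we may assume that its edges of positive weight form a connected graph. Let $Q^*$ be its minimum energy.

Add a label $z$ with unary potential $Q^*/N$ at every variable. Place it so far from the other labels that any labeling using both $z$ and another label costs more than $Q^*$. The constant labeling $z$ is now a MAP labeling, with energy $Q^*$, so $H^*=1$. The LP value has not increased. $\blacksquare$
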